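\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alc}{\ensuremath{\mathcal{ALC}}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}

\title{On the Undecidability of Subsumption in Residuated Fuzzy Description
Logics with GCIs without Local Tabularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuzzy \alc\ with General Concept Inclusions (GCIs) is known to be undecidable
under \L ukasiewicz Logic, Product Logic and related semantics, by reductions
that rely on the arithmetic of the truth degrees. We show that no such
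arithmetic is needed. Over any class of bounded commutative integral residuated
lattices, subsumption in \alc\ with implication and GCIs is undecidable unless
the propositional logic of the class is locally tabular, that is, has only
finitely many inequivalent formulas in each finite set of variables. This holds
for witnessed models, for finite models and for models with crisp roles. Over
chains, any finite set of further connectives may be added. For witnessed models
the criterion is exact for the chains of every axiomatic extension of H\'ajek's
Basic Logic, and for every semialgebraic left-continuous $t$-norm with or without
the standard negation: in these families the locally tabular cases are
\ExpTime-complete.
\end{abstract}

\section{Introduction}

\emph{Fuzzy Description Logics} (FDLs) interpret the concepts and roles of an
ontology in an algebra of truth degrees. Many algebras are in use, and a basic
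question of the area is which of them leave reasoning with \emph{General Concept
Inclusions} (GCIs) decidable. In many-valued modal logic~\cite{Bou} the same
question is asked about global consequence.

Decision procedures are known for finite lattices~\cite{BP13}, for G\"odel Logic
with involutive negation~\cite{BDP14}, and for the non-expansive
connectives~\cite{GSW}, which do not include a residuated implication. On the
negative side,
\emph{(i)}~Baader and Pe\~naloza~\cite{BaPe} prove undecidability under Product
Logic, and Cerami and Straccia~\cite{CS} under \L ukasiewicz Logic;
\emph{(ii)}~Borgwardt, Distel and Pe\~naloza~\cite{BDP15} extend these results to
an almost complete classification for continuous $t$-norms; and
\emph{(iii)}~outside the unit interval, Borgwardt and Pe\~naloza~\cite{BP11} give
an undecidable lattice-valued FDL, while Vidal~\cite{Vidal} treats classes of
chains that meet a condition of Archimedean type and satisfy none of the
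identities $x^n=x^{n+1}$.

These reductions write words as numerals, built from longer and longer products
of truth degrees. They do not apply when such products stabilize, as they do in
Heyting algebras and for many left-continuous $t$-norms. A case analysis along
the lines of~\cite{BDP15} is not available either, since no structure theorem is
known for left-continuous $t$-norms, let alone for residuated lattices.

In this paper we give a criterion that needs no structure theory. A class $\KK$
of algebras is \emph{locally tabular} if, for each $m$, there are only finitely
many propositional formulas in $m$ variables up to equivalence in $\KK$.
Equivalently, $\KK$ generates a locally finite variety. Our main result
(Theorem~\ref{thm:main}) is the following.
\begin{quote}
\emph{If a class of bounded commutative integral residuated lattices is not
locally tabular, then subsumption in \alc\ with implication and GCIs over that
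class is undecidable, for witnessed models, for finite models and for models with
crisp roles.}
\end{quote}
The class may consist of a single algebra. We assume neither continuity nor
computability nor linearity, and we use no truth constants. Chains may carry
finitely many arbitrary further connectives. For chains without further
connectives, and for Heyting algebras, the result also holds for unrestricted
models.

We then prove the converse, for witnessed models, in two large families: the
classes of all chains of a variety of BL-algebras (Theorem~\ref{thm:bl}), and the
semialgebraic left-continuous $t$-norms with finitely many semialgebraic
involutive negations (Theorem~\ref{thm:sa}). In both, subsumption is
\ExpTime-complete in the locally tabular case and undecidable otherwise. With
arbitrary further connectives the converse fails.

Two earlier ideas enter the main proof. The first is from~\cite{CS}, where two
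degrees are forced to differ by keeping their biimplication away from $1$ with an
auxiliary concept. In~\cite{CS} that concept is computed from the lengths of the
encoded words. We let a countermodel to the subsumption supply it, and we adapt
the device to lattices that are not linear. The second idea comes from program
schemata. Lipton~\cite{Lipton} used large finitely generated substructures to
simulate arithmetic, and Urzyczyn~\cite{Urz} showed that a recursive program can
enumerate such a substructure; see the \emph{natural chains} of~\cite{HKT}. GCIs
cannot require a recursion to terminate, so we need an enumeration that stays
sound under circular justifications. The algorithm in our converse results is a
type elimination of the kind used for G\"odel FDLs and for concrete
domains~\cite{BDP14,BR,BDK}. The work there lies in showing that local tabularity
makes it applicable.

Section~\ref{sec:fdl} fixes the logic, Section~\ref{sec:undec} proves
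undecidability, and Section~\ref{sec:dec} proves the two converses.

\section{The FDL $\KK$-\alc}\label{sec:fdl}

\paragraph{Truth algebras.}
By a \emph{residuated lattice} we mean an algebra
$(L,\wedge,\vee,\otimes,\Rightarrow,0,1)$ in which $(L,\wedge,\vee,0,1)$ is a
bounded lattice with $0\neq1$, $(L,\otimes,1)$ is a commutative monoid, and
$a\otimes b\le c$ iff $a\le b\Rightarrow c$. It is a \emph{chain} if its order is
linear. Every left-continuous $t$-norm defines a chain on $[0,1]$. We write $a^n$
for $\otimes$-powers and $a\Leftrightarrow b$ for
$(a\Rightarrow b)\wedge(b\Rightarrow a)$.

A \emph{truth algebra} is either a residuated lattice, or a chain with finitely
many arbitrary further operations. Throughout, $\KK$ is a class of truth algebras
of one finite signature $\sigma$. If $\KK$ is locally tabular, then for each $m$
the $m$-generated subalgebras of its members have bounded size.

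A \emph{filter} is an upward closed set $F\ni1$ that is closed under $\otimes$.
It is \emph{prime} if $0\notin F$ and $a\vee b\in F$ implies $a\in F$ or
$b\in F$. The relation $a\Leftrightarrow b\in F$ is a congruence of the residuated
lattice, and $F$ is the class of $1$~\cite{GJKO}. We write $\LL/F$ for the
quotient and $[a]$ for the class of $a$. In the presence of further operations we
will only use $F=\{1\}$, so $\LL/F$ will always be a $\sigma$-algebra.

\paragraph{Syntax.}
\emph{Concepts} are formed from concept names $A$, role names $R$ and symbols
$f\in\sigma$:
\[
C\quad::=\quad A\quad|\quad f(C_1,\dots,C_n)\quad|\quad\exists R.C\quad|\quad
\forall R.C\ .
\]
In concepts we write $\top,\bot,\sqcap,\to,\leftrightarrow$ for
$1,0,\otimes,\Rightarrow,\Leftrightarrow$, and $\neg C$ for $C\to\bot$. A
\emph{GCI} has the form $C\sqsubseteq D$, and a \emph{TBox} is a finite set of
GCIs.

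\paragraph{Semantics.}
An \emph{interpretation} $\I$ over $\LL\in\KK$ has a nonempty domain $\Delta$ and
functions $A^\I:\Delta\to L$ and $R^\I:\Delta^2\to L$. Connectives act pointwise,
and
\[
(\exists R.C)^\I(x)=\bigvee_{y\in\Delta}R^\I(x,y)\otimes C^\I(y),\qquad
(\forall R.C)^\I(x)=\bigwedge_{y\in\Delta}\bigl(R^\I(x,y)\Rightarrow C^\I(y)\bigr).
\]
These joins and meets are required to exist. We call $\I$ \emph{witnessed} if each
of them is attained at some $y$, and \emph{finite} if $\Delta$ is finite. It has
\emph{crisp roles} if all role degrees are $0$ or $1$. We often omit the
superscript $\I$.

The interpretation satisfies $C\sqsubseteq D$ if $C(x)\le D(x)$ for all $x$, and
it is a \emph{model} of a TBox if it satisfies all its GCIs. For a fixed kind of
interpretations over $\KK$, the \emph{subsumption problem} asks whether every
model of a given TBox satisfies a given GCI. A model that does not is a
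\emph{countermodel}.

\section{Undecidability of $\KK$-\alc\ with GCIs}\label{sec:undec}

We reduce from two-counter machines. A machine is first translated into rules
that make sense in any algebra, and the rules are then translated into GCIs.

\begin{definition}[Two-counter machine]
A \emph{two-counter machine} $M$ has finitely many states, including an initial
state $q_0$ and two halting states, one accepting and one rejecting. Each
non-halting state has one instruction. It is either ``increment counter $i$ and
go to $q'$'', or ``if counter $i$ is zero go to $q'$, otherwise decrement it and
go to $q''$''. Both counters start at zero.
\end{definition}

These machines simulate Turing machines effectively~\cite{Minsky}. Hence no
decidable set contains all accepting machines and no rejecting machine.

\begin{definition}[Program]
Fix new constants $g_1,\dots,g_m$. A \emph{rule} has the form
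$P(x_1,\dots,x_n)\leftarrow\beta$, where $P$ is a predicate symbol and the $x_i$
are distinct variables. The body $\beta$ is a list of equations $s=t$,
disequations $s\neq t$, and at most three atoms $Q(t_1,\dots,t_l)$. Its terms are
built from $\sigma$, the $g_i$ and arbitrary variables. A \emph{program} is a
finite set of rules, exactly one of which has the nullary head $\p{Start}$.
\end{definition}

Let $\BB$ be a $\sigma$-algebra with chosen elements $\bar g=g_1,\dots,g_m$. A
\emph{fact} is an expression $P(b_1,\dots,b_n)$ with $b_i\in B$. An
\emph{instance} of a rule is an assignment in $B$ that makes its equations and
disequations true. It turns the head into a fact, and the body atoms into facts
called its \emph{premises}. A set $H$ of facts is \emph{supported} if every fact
in $H$ is the head of an instance whose premises lie in $H$. Support may be
circular or infinitely descending. A fact is \emph{derivable} if it has a finite
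derivation tree made of instances. In that case it lies in a finite supported
set.

\paragraph{Counting in an arbitrary algebra.}
Let $k$ be the largest arity in $\sigma$, and let $\bar u=u_1,\dots,u_k$. Let
$\tau_1(\bar u),\dots,\tau_p(\bar u)$ list the constants $g_i$ and, for each
$n$-ary $f\in\sigma$, the term $f(u_1,\dots,u_n)$.

We define distinct elements $c_0,c_1,\dots$ of $B$, starting with $c_0=0$. Given
$c_0,\dots,c_n$, order the \emph{candidates} $\tau_j(c_{i_1},\dots,c_{i_k})$,
where $i_1,\dots,i_k\le n$, lexicographically by their \emph{positions}
$(j,i_1,\dots,i_k)$. Let $c_{n+1}$ be the first candidate outside
$\{c_0,\dots,c_n\}$. If there is none, the sequence stops, and
$\{c_0,\dots,c_n\}$ is a subalgebra containing $\bar g$. So $c_N$ exists whenever
$\bar g$ generates more than $N$ elements.

The following rules describe this sequence. Here $1\le j\le p$ and $1\le l\le k$,
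and the rule that mentions $\p{Scan}_{j+1}$ is present only for $j<p$.
\begin{align*}
\p{In}(x,u,y)&\leftarrow y=u\\
\p{In}(x,u,y)&\leftarrow u\neq x,\ \p{Next}(u,v),\ \p{In}(x,v,y)\\
\p{Out}(x,u,y)&\leftarrow y\neq u,\ u=x\\
\p{Out}(x,u,y)&\leftarrow y\neq u,\ u\neq x,\ \p{Next}(u,v),\ \p{Out}(x,v,y)\\[1ex]
\p{Next}(x,y)&\leftarrow\p{Scan}_1(x,0,\dots,0,y)\\
\p{Scan}_j(x,\bar u,y)&\leftarrow y=\tau_j(\bar u),\ \p{Out}(x,0,y)\\
\p{Scan}_j(x,\bar u,y)&\leftarrow\p{In}(x,0,\tau_j(\bar u)),\ u_l\neq x,\
  u_{l+1}=x,\dots,u_k=x,\\
&\qquad\p{Next}(u_l,v),\ \p{Scan}_j(x,u_1,\dots,u_{l-1},v,0,\dots,0,y)\\
\p{Scan}_j(x,\bar u,y)&\leftarrow\p{In}(x,0,\tau_j(\bar u)),\ u_1=x,\dots,u_k=x,\
  \p{Scan}_{j+1}(x,0,\dots,0,y)\\[1ex]
\p{Prev}(x,u,y)&\leftarrow\p{Next}(u,x),\ y=u\\
\p{Prev}(x,u,y)&\leftarrow\p{Next}(u,v),\ v\neq x,\ \p{Prev}(x,v,y)
\end{align*}
The search for the successor of $c_n$ calls $\p{Next}$ only on
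$c_0,\dots,c_{n-1}$. This is why circular support does no harm.

\begin{lemma}\label{lem:next}
Let $H$ be supported and suppose that $c_n$ exists.
\begin{enumerate}
\item If $\p{Next}(c_n,y)\in H$, then $c_{n+1}$ exists and $y=c_{n+1}$. If
$c_{n+1}$ exists, then $\p{Next}(c_n,c_{n+1})$ is derivable.
\item Let $n>0$. If $\p{Prev}(c_n,0,y)\in H$, then $y=c_{n-1}$. Moreover,
$\p{Prev}(c_n,0,c_{n-1})$ is derivable.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first item by induction on $n$. For $i\le n$ we claim that
\[
\p{In}(c_n,c_i,y)\in H\ \text{ implies }\ y\in\{c_i,\dots,c_n\},\qquad
\p{Out}(c_n,c_i,y)\in H\ \text{ implies }\ y\notin\{c_i,\dots,c_n\},
\]
and that each of these facts is derivable when the stated condition on $y$ holds.
Use downward induction on $i$. For $i=n$ the guard $u\neq x$ excludes the
recursive rules, and the other two rules express the stated conditions. For
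$i<n$, the outer induction hypothesis forces $v=c_{i+1}$ in a recursive rule and
makes $\p{Next}(c_i,c_{i+1})$ derivable. The claim for $i$ then follows from the
claim for $i+1$.

Next, suppose that $\p{Scan}_j(c_n,c_{i_1},\dots,c_{i_k},y)\in H$, with all
$i_l\le n$. We claim that $y$ is the first candidate outside $\{c_0,\dots,c_n\}$
at or after position $(j,i_1,\dots,i_k)$, and that the fact is derivable for this
$y$. Use downward induction on the position. The first $\p{Scan}$ rule requires
that the current candidate is new and equals $y$. The other two require that it
is old, and their guards select the rule that passes to the next position, if
there is one. In the second rule $u_l\neq x$ gives $i_l<n$, so $v=c_{i_l+1}$ by
the outer induction hypothesis. In each case the $\p{In}$, $\p{Out}$ and
$\p{Next}$ premises are derivable when these requirements are met. This proves
the claim, and position $(1,0,\dots,0)$ gives the first item.

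For the second item, consider $\p{Prev}(c_n,c_i,y)$ with $i<n$. By the first
item, the first $\p{Prev}$ rule can be used exactly when $i=n-1$ and
$y=c_{n-1}$. The second can be used only when $i+1<n$, and it passes to
$\p{Prev}(c_n,c_{i+1},y)$. Downward induction on $i$ gives both assertions.
\end{proof}

The program $\Pi_M$ consists of the rules above, the rule
$\p{Start}\leftarrow S_{q_0}(0,0)$, and rules for the states of $M$. An increment
of the first counter in state $q$ gives
\[
S_q(x,z)\leftarrow\p{Next}(x,y),\ S_{q'}(y,z)\ ,
\]
and a test of the first counter gives
\[
S_q(x,z)\leftarrow x=0,\ S_{q'}(x,z)\qquad\text{and}\qquad
S_q(x,z)\leftarrow x\neq0,\ \p{Prev}(x,0,y),\ S_{q''}(y,z)\ .
\]
The second counter is treated symmetrically. The accepting state has a rule with
empty body, and the rejecting state has no rule.

\begin{corollary}\label{cor:machine}
If $M$ rejects, then no supported set for $\Pi_M$ contains $\p{Start}$, whatever
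$\BB$ and $\bar g$ are. If $M$ accepts with counters never exceeding $N$, and
$\bar g$ generates more than $N$ elements of $\BB$, then $\p{Start}$ is derivable.
\end{corollary}

\begin{proof}
Suppose $\p{Start}$ lies in a supported set $H$. By Lemma~\ref{lem:next} and
induction along the run, for each configuration $(q,a,b)$ that $M$ reaches, $c_a$
and $c_b$ exist and $S_q(c_a,c_b)\in H$. So $q$ is never the rejecting state. For
the second assertion, $c_0,\dots,c_N$ exist, and Lemma~\ref{lem:next} lets us
derive the facts $S_q(c_a,c_b)$ backwards along the accepting run.
\end{proof}

\paragraph{Undecidability of subsumption.}
Let $\Pi$ be any program. Rename its variables so that they are among
$x_1,\dots,x_h$ and every $n$-ary head has the arguments $x_1,\dots,x_n$. We use
the following concept names:
\begin{itemize}
\item $X_i$ and $X_i'$ for each variable $x_i$, and $G_i$ for each constant $g_i$;
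\item $Z_\rho$ and $Z'_\rho$ for each rule $\rho$, where $Z$ abbreviates $Z_\rho$
for the $\p{Start}$ rule;
\item $Y_1,Y_2,Y_3$ and $E$.
\end{itemize}
We also use role names $R_1,R_2,R_3$, which may be all distinct or all equal. A
term $t$ is read as a concept by replacing $x_i$ with $X_i$ and $g_i$ with $G_i$.
The concept $t'$ is obtained in the same way with $X_i'$ in place of $X_i$. Put
\[
\p{Eq}(C,D):=(C\leftrightarrow D)\vee E,\qquad
\p{Neq}(C,D):=(C\leftrightarrow D)\to E\ .
\]
The TBox $\T_\Pi$ has the following axioms, where $j=1,2,3$.
\begin{enumerate}
\item[(T1)] $\top\sqsubseteq Z\vee\neg Z$, \ $\top\sqsubseteq Y_j\vee\neg Y_j$ \
and \ $\top\sqsubseteq\exists R_j.Y_j$.
\item[(T2)] $A\sqsubseteq\forall R_j.A'$ and $\exists R_j.A'\sqsubseteq A$ for
each $A$ among $X_i,Z_\rho,G_i,E$. Here $G_i'$ means $G_i$ and $E'$ means $E$.
\item[(T3)] $Z_\rho\sqsubseteq\p{Eq}(s,t)$ for each equation $s=t$ of $\rho$, and
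$Z_\rho\sqsubseteq\p{Neq}(s,t)$ for each disequation $s\neq t$ of $\rho$.
\item[(T4)] If the $j$-th body atom of $\rho$ is $Q(t_1,\dots,t_n)$, the axiom
\[
Z'_\rho\sqcap Y_j\ \sqsubseteq\
\Bigl(\bigvee_{\pi\text{ has head }Q}Z_\pi\Bigr)\wedge
\bigwedge_{i=1}^{n}\p{Eq}(X_i,t_i')\ ,
\]
where an empty join is $\bot$.
\end{enumerate}
The GCI to be tested is $Z\sqsubseteq E$.

Informally, a domain element holds a rule instance. Its successors keep a primed
copy of that instance and justify its premises. A countermodel must give $E$ a
degree other than $1$, and then $\p{Neq}$ certifies that two degrees differ. In a
chain, finitely many such certificates can share one degree of $E$. In a lattice
this may fail, because finitely many degrees below $1$ can have join $1$. The
disjunct $E$ in $\p{Eq}$ repairs this by letting us compute in a quotient.

A \emph{maximal ideal} of a truth algebra $\LL$ is a lattice ideal $J$ that is
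maximal among those omitting $1$. Put $F_J=L\setminus J$. In a chain,
$F_J=\{1\}$.

\begin{lemma}\label{lem:quot}
The set $F_J$ is a filter, and $a\in F_J$ iff $a\vee b=1$ for some $b\in J$. If
$\KK$ is not locally tabular, then for some $m$ there is no finite bound on the
sizes of the $m$-generated subalgebras of the algebras $\LL/F_J$ with
$\LL\in\KK$.
\end{lemma}

\begin{proof}
If $a\notin J$, the ideal generated by $J$ and $a$ contains $1$. If $a\in J$, then
$a\vee b\in J$ for all $b\in J$. This proves the description of $F_J$. Given
$a,a'\in F_J$, choose one $b\in J$ with $a\vee b=a'\vee b=1$. Then
$1=(a\vee b)\otimes(a'\vee b)\le(a\otimes a')\vee b$, so $F_J$ is a filter.

Choose $m$ such that there are infinitely many inequivalent terms in $m$
variables, and suppose the sizes are bounded. Since $\sigma$ is finite, the
subalgebras in question, with their generators named, fall into finitely many
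isomorphism types, all finite. So two inequivalent terms $s,t$ take the same value
at the generators of each type. Choose $\LL\in\KK$ and $\bar a$ with
$s(\bar a)\neq t(\bar a)$. The element $s(\bar a)\Leftrightarrow t(\bar a)$ is not
$1$, so it lies in a maximal ideal $J$. Then $s$ and $t$ differ at $[\bar a]$ in
$\LL/F_J$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:model}
Suppose $\p{Start}$ lies in a finite supported set $H$ for $\Pi$ over some
$\LL/F_J$, for some $\bar g$. Then $\T_\Pi$ has a finite model over $\LL$ with
crisp roles that violates $Z\sqsubseteq E$. This model is witnessed if $\LL$ is a
chain or the $R_j$ are distinct.
\end{lemma}

\begin{proof}
For each $\varphi\in H$ choose a supporting instance, of a rule $\rho$ say. Define
a \emph{label} $\lambda_\varphi$ that gives $1$ to $Z_\rho$ and $0$ to the other
$Z_\pi$. To $X_i$ it gives a representative in $L$ of the value of $x_i$, or $0$
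if $x_i$ does not occur in $\rho$. For an extra symbol $*$, let $\lambda_*$ be
identically $0$. For $\varphi\in H\cup\{*\}$, let $\varphi\cdot j$ be the $j$-th
premise of the chosen instance, or $*$ if there is no such premise.

The domain consists of a root and the pairs $(\varphi,j)$ with
$\varphi\in H\cup\{*\}$ and $j=1,2,3$. The root \emph{carries} $\p{Start}$, and
$(\varphi,j)$ carries $\varphi\cdot j$. We interpret the names as follows.
\begin{itemize}
\item At an element carrying $\psi$, the $X_i$ and $Z_\rho$ are given by
$\lambda_\psi$. This element has an $R_j$-edge of degree $1$ to $(\psi,j)$ for
each $j$. All other role degrees are $0$.
\item At $(\varphi,j)$, the $X_i'$ and $Z'_\rho$ are given by $\lambda_\varphi$,
the name $Y_j$ is $1$, and the other two $Y_i$ are $0$. At the root all these
names are $0$.
\item $G_i$ is constantly a representative of $g_i$, and $E$ is constantly an
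element $e$ chosen below.
\end{itemize}
Axioms (T1) and (T2) hold for any $e$. The left-hand sides of (T3) and (T4) take
only the values $0$ and $1$. Consider the finitely many pairs of such an axiom and
an element where the value is $1$. The join in (T4) is then $1$ by construction.
For each required $\p{Eq}(C,D)$, the values of $C$ and $D$ agree modulo $F_J$. So
$C\leftrightarrow D$ has a value $a\in F_J$, and we pick $b\in J$ with
$a\vee b=1$. For each required $\p{Neq}(C,D)$, the value of $C\leftrightarrow D$
lies in $J$, and we pick that value.

Let $e$ be the join of the picked elements. Then (T3) and (T4) hold. Also
$e\in J$, so $e\neq1$, while $Z$ is $1$ at the root. Finally, every finite
interpretation over a chain is witnessed. If the $R_j$ are distinct, each is a
crisp total function, and its value at an element is a witness for all
restrictions on $R_j$.
\end{proof}

For the opposite direction we consider four kinds of interpretations:
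\begin{enumerate}
\item[(a)] witnessed interpretations;
\item[(b)] finite interpretations;
\item[(c)] interpretations with crisp roles;
\item[(d)] all interpretations, provided that $\KK$ has no further operations and
satisfies $x\otimes y\le x^2\vee y^2$.
\end{enumerate}
The inequality in (d) holds in all chains and in all Heyting algebras.

\begin{lemma}\label{lem:sound}
Suppose $\T_\Pi$ has a model over $\LL$, of one of the kinds (a)--(d), that
violates $Z\sqsubseteq E$. Then $\p{Start}$ lies in a supported set for $\Pi$ over
some $\sigma$-algebra $\BB$, for some $\bar g$. If $\LL$ is a chain and the kind
is (a), (b) or (c), one can take $\BB=\LL$.
\end{lemma}

\begin{proof}
Choose an element $\delta_\epsilon$ at which $d:=(Z\to E)(\delta_\epsilon)$ is not
$1$. Put $r_j(x,y)=R_j(x,y)\otimes Y_j(y)$. By (T1), $\bigvee_yr_j(x,y)=1$ for all
$x$. By (T2),
\begin{equation}\label{eq:copy}
R_j(x,y)\ \le\ A(x)\Leftrightarrow A'(y)
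\end{equation}
for each name $A$ listed there. We first find a prime filter $F$ and elements
$\delta_w$, for $w\in\{1,2,3\}^*$, such that
\begin{equation}\label{eq:tree}
d\notin F\qquad\text{and}\qquad r_j(\delta_w,\delta_{wj})\in F\quad
\text{for all }w,j\ .
\end{equation}

Suppose $\LL$ is a chain and the kind is (a), (b) or (c). Then the join
$\bigvee_yr_j(x,y)$ is attained. For (c) this is because (T1) makes $Y_j$, and
hence $r_j$, two-valued. So we can satisfy~\eqref{eq:tree} with $F=\{1\}$.

In the remaining cases there are no further operations. We claim that
$\bigvee_yr_j(x,y)^n=1$ for all $n\ge1$. For (a) this is immediate. For (b) it
follows from $(a_1\vee\dots\vee a_l)^{ln}\le a_1^n\vee\dots\vee a_l^n$. For (c),
$r_j(x,y)$ is idempotent, since $a\vee(a\Rightarrow0)=1$ implies $a=a^2$. For (d),
let $\bigvee_ia_i=1$ and let $u$ be an upper bound of all $a_i^2$. Then
$a_i\otimes a_l\le u$ for all $i,l$, and two uses of residuation give $u=1$.
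Iterating this proves the claim. By residuation, the claim yields, for all
$a,b,x$ and each $n$:
\begin{equation}\label{eq:dense}
\text{if }a\not\le b,\text{ then }a\otimes r_j(x,y)^n\not\le b\text{ for some }y\ .
\end{equation}

View the domain, the algebra and the interpretations of the names as a two-sorted
first-order structure, and pass to an $\omega$-saturated elementary extension.
This preserves \eqref{eq:copy}, \eqref{eq:dense} and the quantifier-free GCIs,
which are all that we use from now on. Choose the $\delta_w$ one at a time, in
order of length. We maintain that the product $a$ of the degrees
$r_j(\delta_w,\delta_{wj})$ chosen so far satisfies $a^n\not\le d$ for all $n$.
Initially $a=1$. To choose $\delta_{wj}$, consider the conditions
\[
(a\otimes r_j(\delta_w,y))^n\not\le d\qquad(n\ge1)
\]
on $y$. Each is satisfiable by~\eqref{eq:dense}, and each implies the preceding
ones. By saturation, one $y$ satisfies them all, and we take it as $\delta_{wj}$.

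The chosen degrees generate a filter omitting $d$. Extend it to a filter $F$ that
is maximal among those omitting $d$. If $a,b\notin F$, there are $f\in F$ and $n$
with $f\otimes a^n\le d$ and $f\otimes b^n\le d$. Hence
$f\otimes(a\vee b)^{2n}\le d$, and $a\vee b\notin F$. So $F$ is prime
and~\eqref{eq:tree} holds.

In either case, let $\BB$ be the quotient by $F$. Both $E(\delta_\epsilon)$ and
$(\neg Z)(\delta_\epsilon)$ are below $d$, so neither is in $F$. By (T1) and
primeness, $Z(\delta_\epsilon)\in F$. By \eqref{eq:copy} and~\eqref{eq:tree},
$[A(\delta_w)]=[A'(\delta_{wj})]$. In particular, $E(\delta_w)\notin F$ for all
$w$, and $g_i:=[G_i(\delta_w)]$ does not depend on $w$. Hence, at any $\delta_w$:
\begin{itemize}
\item if $\p{Eq}(C,D)$ has its value in $F$, then $[C]=[D]$, by primeness;
\item if $\p{Neq}(C,D)$ has its value in $F$, then $[C]\neq[D]$, since otherwise
$E(\delta_w)\in F$.
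\end{itemize}

Let $H$ consist of the facts $P([X_1(\delta_w)],\dots,[X_n(\delta_w)])$ such that
$Z_\rho(\delta_w)\in F$ for a rule $\rho$ with head $P$. Then $\p{Start}\in H$.
For such $w$ and $\rho$, (T3) shows that $x_i\mapsto[X_i(\delta_w)]$ is an
instance of $\rho$. Let $Q(t_1,\dots,t_l)$ be the $j$-th body atom of $\rho$. At
$\delta_{wj}$ both $Z'_\rho$ and $Y_j$ have values in $F$. By (T4) and primeness,
so does some $Z_\pi$ with head $Q$. Moreover,
$[X_i(\delta_{wj})]=[t_i'(\delta_{wj})]=[t_i(\delta_w)]$ for $i\le l$. Thus the
$j$-th premise is in $H$, and $H$ is supported.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\KK$ be a class of truth algebras that is not locally tabular. Then
subsumption in $\KK$-\alc\ is undecidable for each of the kinds (a)--(d). One role
name suffices, except that in case (a) we use three if $\KK$ does not consist of
chains.
\end{theorem}

\begin{proof}
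Fix $m$ as in Lemma~\ref{lem:quot}. The TBox $\T_{\Pi_M}$ is computable from $M$,
because its construction depends on $\KK$ only through $\sigma$ and $m$. If $M$
accepts, Lemma~\ref{lem:quot} and Corollary~\ref{cor:machine} make $\p{Start}$
derivable over some $\LL/F_J$. Lemma~\ref{lem:model} then gives a countermodel to
$Z\sqsubseteq E$ of the required kind. If $M$ rejects,
Corollary~\ref{cor:machine} and Lemma~\ref{lem:sound} show that there is no such
countermodel. A decision procedure would therefore separate the accepting
machines from the rejecting ones.
\end{proof}

Here are two applications in which powers of truth degrees stabilize. The
Heyting algebra of open subsets of $\mathbb{R}$ has intuitionistic logic as its
propositional logic, and this is not locally tabular. So subsumption over it is
undecidable for all four kinds, although $\otimes$ is idempotent. The same
conclusion holds for the left-continuous $t$-norm
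\[
x\otimes y=\begin{cases}\max\{0,x+y-\frac34\}&\text{if }x,y\le\frac12,\\
\min\{x,y\}&\text{otherwise,}\end{cases}
\]
which satisfies $x^3=x^4$. Indeed, for small $\eta>0$ and
$\frac38\le y\le\frac12$ we have
$\frac12\Rightarrow((\frac12-\eta)\otimes y)=y-\eta$, so its two-generated
subalgebras have unbounded size.

Theorem~\ref{thm:main} concerns subsumption, whereas~\cite{CS} concerns
satisfiability of knowledge bases. With only lower bounds in assertions, the
analogue for satisfiability is false: under Product Logic without involutive
negation that problem is decidable~\cite{BDP15}. The theorem does transfer once
one can assert that a degree is not $1$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, satisfiability of a TBox together
with one assertion $C(a)\neq1$ is undecidable. If the algebra is given by a
left-continuous $t$-norm without zero divisors and has the connective
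${\sim}x=1-x$, the same holds, for the kinds (a)--(c), with an assertion $C(a)=1$.
\end{corollary}

\begin{proof}
Take $C=Z\to E$ in the first case and $C=\neg\neg{\sim}(Z\to E)$ in the second.
\end{proof}

\section{Decidability of $\KK$-\alc\ with GCIs}\label{sec:dec}

In this section all models are witnessed. Some restriction on the algebras is
needed for a converse of Theorem~\ref{thm:main}. To see this, add to the G\"odel
chain on $[0,1]$ the connective $f$ with $f(x,y)=1$ if $x=2y$ and $f(x,y)=0$
otherwise. Then $m$ elements generate at most $m+2$, so the algebra is locally
tabular by Lemma~\ref{lem:quot}. Write $\Pi_M$ for the signature extended by
halving, and eliminate each subterm $t/2$ by a new variable $y$ and the equation
$f(t,y)=1$. This does not change the supported sets over $[0,1]$. So
Corollary~\ref{cor:machine} and Lemmas~\ref{lem:model} and~\ref{lem:sound} still
give undecidability.

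In the two families below, local tabularity leads to algebras with many
automorphisms.

\begin{definition}[Order-like algebra]
A linearly ordered truth algebra is \emph{order-like} if its universe can be
identified with a disjoint union $P\cup(S\times(0,1))$, where $P$ and $S$ are
finite, so that the following holds. For every increasing bijection $\gamma$ of
$(0,1)$, the map $\hat\gamma$ that fixes $P$ pointwise and sends $(s,q)$ to
$(s,\gamma(q))$ is an automorphism.
\end{definition}

\begin{lemma}\label{lem:exp}
Subsumption over a fixed order-like algebra is in \ExpTime. Subsumption over any
nonempty class of linearly ordered truth algebras is \ExpTime-hard.
\end{lemma}

\begin{proof}
The \emph{pattern} of a tuple records its entries from $P$, the $S$-components of
its other entries, and the order relations among their $(0,1)$-components. Two
tuples have the same pattern iff some $\hat\gamma$ maps one to the other. There
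are $2^{O(n\log n)}$ patterns of $n$-tuples. The truth of any fixed equation or
inequality is given by a finite table of patterns.

A \emph{valuation} $v$ assigns degrees to the subconcepts of the input, respecting
the connectives and the GCIs of the TBox. An \emph{$R$-step} is a triple
$(v,r,v')$ of two valuations and a degree such that
\[
r\otimes v'(C)\le v(\exists R.C)\qquad\text{and}\qquad
v(\forall R.C)\le r\Rightarrow v'(C)
\]
for all restrictions on $R$ in the input. It \emph{serves} a restriction if the
corresponding inequality is an equality. Let $V$ be the largest set of valuations
such that, for each $v\in V$, every restriction is served by a step from $v$ into
$V$.

The valuations realized in a witnessed model lie in $V$. Conversely, unfold
$v\in V$ into a tree with one child for each restriction, and let all other role
degrees be $0$. By induction on concepts, each node realizes its valuation. The
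tree is finitely branching and the algebra is a chain, so this model is
witnessed. Hence $C\sqsubseteq D$ has a countermodel iff $v(C)\not\le v(D)$ for
some $v\in V$.

Steps are preserved by each $\hat\gamma$, so $V$ is a union of patterns. List the
patterns of valuations and of steps. Then repeatedly delete each pattern of
valuations that has a restriction served by no step into a remaining pattern. This
computes $V$ in exponential time.

For hardness, take an instance of classical \alc\ subsumption with GCIs, which is
\ExpTime-hard~\cite{Schild}, written with $\neg,\wedge,\exists$. Add
$\top\sqsubseteq C\vee\neg C$ for each subconcept $C$. A classical countermodel is
a two-valued fuzzy one. Conversely, in a witnessed countermodel over a chain all
subconcepts are two-valued, and keeping only the role edges of degree $1$ gives a
classical countermodel.
\end{proof}

\paragraph{Extensions of Basic Logic.}
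The axiomatic extensions of H\'ajek's Basic Logic correspond to the varieties of
BL-algebras, and each such variety is generated by its chains. We use two known
facts.
\begin{itemize}
\item Every BL-chain is an ordinal sum of linearly ordered Wajsberg hoops, with a
first summand~\cite{AM}. If the chain satisfies $x^n=x^{n+1}$, its nontrivial
summands are finite \L ukasiewicz chains with at most $n+1$ elements.
\item Over a finite alphabet $\Sigma$, every language closed under deletion of
letters is a finite union of \emph{products} $e_1\cdots e_l$. Here each $e_i$ is
either $\{\epsilon,b\}$ with $b\in\Sigma$, or $\Theta^*$ with
$\Theta\subseteq\Sigma$~\cite{ACBJ}.
\end{itemize}

\begin{theorem}\label{thm:bl}
Let $\KK$ be the class of nontrivial chains of a nontrivial variety of
BL-algebras. Subsumption in $\KK$-\alc\ for witnessed models is \ExpTime-complete
if $\KK$ is locally tabular, and undecidable otherwise.
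\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:exp}, only the upper bound remains.
Let $\KK$ be locally tabular. Then it satisfies some identity $x^n=x^{n+1}$, so
the possible summands form a finite alphabet $\Sigma$. For $a\in\Sigma$, let $W_a$
be the set of words $b_1\cdots b_i$ such that the ordinal sum
$a\oplus b_1\oplus\dots\oplus b_i$ is in $\KK$. Deleting a letter gives a
subalgebra, so $W_a$ is a finite union of products.

For each of these products $e_1\cdots e_l$, form the chain
$a\oplus\LL_1\oplus\dots\oplus\LL_l$ as follows. If $e_i=\{\epsilon,b\}$, let
$\LL_i=b$. If $e_i=\Theta^*$, let $\LL_i$ be the ordinal sum, indexed by $(0,1)$,
of copies of one block that lists the members of $\Theta$. These finitely many
chains are order-like. They belong to $\KK$, because each finitely generated
subalgebra lies in a sum $a\oplus w$ with $w\in W_a$.

We claim that every countable chain $a\oplus\bigoplus_{i\in I}b_i$ in $\KK$ embeds
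into one of them. The finite subwords of $(b_i)_{i\in I}$ lie in $W_a$, and any
finitely many of them are subwords of another. So all of them lie in a single
product $e_1\cdots e_l$. By compactness, $I$ splits into consecutive, possibly
empty, intervals $I_1,\dots,I_l$ that fit this product. That is, $I_j$ has at most
one index, with letter $b$, if $e_j=\{\epsilon,b\}$, and only letters from
$\Theta$ if $e_j=\Theta^*$. Embedding each countable order $I_j$ of the second
type into $(0,1)$ proves the claim.

Finally, take a witnessed countermodel over $\KK$, with the names outside the
input set to $0$. Close a violating element under chosen witnesses for all
concepts. This gives a countable witnessed countermodel, whose degrees generate a
countable subalgebra. By the claim, it can be moved to one of our finitely many
order-like chains. So it suffices to apply Lemma~\ref{lem:exp} to each of them.
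\end{proof}

\paragraph{Semialgebraic $t$-norms.}
A function is \emph{semialgebraic} if its graph is a finite Boolean combination of
sets defined by real polynomial inequalities. It need not be continuous. We use
monotonicity, $C^1$ cell decomposition and dimension for such
functions~\cite{vdD}. An \emph{involutive negation} is a decreasing involution of
$[0,1]$.

Let $\LL$ be the chain of a semialgebraic left-continuous $t$-norm, with finitely
many (possibly no) semialgebraic involutive negations. Assume until
Theorem~\ref{thm:sa} that $\LL$ is locally tabular. We study the set
\[
U=\{(x,y,z)\in[0,1]^3: x\otimes y\le z\}
\]
and its boundary $\partial U$ relative to the cube. The sections of $U$ parallel
to the three axes are $[0,y\Rightarrow z]$, $[0,x\Rightarrow z]$ and
$[x\otimes y,1]$. So each section has a \emph{free endpoint} given by a term in
the other two coordinates.

Call a function $g$ on an interval \emph{term-like} if there is one term
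$t(x,\bar p)$ such that, on each finite subset of the interval, $g$ agrees with
$t(\cdot,\bar p)$ for some parameters $\bar p$. Term-like functions are closed
under restriction, composition and the connectives. They have two further
properties.
\begin{enumerate}
\item[(F)] For a finite set of term-like functions, the number of points reachable
from a point by applying them is bounded independently of that point.

Indeed, any finitely many reachable points lie in a subalgebra generated by the
starting point and a fixed number of parameters.

\item[(R)] Let $g$ be semialgebraic and term-like, map an open one-sided
neighbourhood of $p$ strictly to the same side of $p$, and tend to $p$ at $p$.
Then $g$ is the identity near $p$.

Otherwise, in terms of the distance $s$ from $p$, either $0<g(s)<s$ for all small
$s$, or $g(s)>s$ for all small $s$. Since $g(s)\to0$, both cases give arbitrarily
long orbits, against (F).
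\end{enumerate}

An \emph{arc} is a semialgebraic homeomorphism between open subintervals of
$(0,1)$. It is \emph{good} if both it and its inverse are term-like. A
\emph{wall} is a subset of the cube of the form $x_i=c$, or of the form
$x_j=g(x_i)$ with $i\neq j$ and $g$ an arc. A wall is \emph{good} if it has the
first form or its arc is good.

\begin{lemma}\label{lem:walls}
Finitely many walls cover $\partial U$.
\end{lemma}

\begin{proof}
Decompose the square into cells so that, on each open cell, $\otimes$ is $C^1$ and
each partial derivative is everywhere zero or everywhere positive. Suppose both
are positive on a cell containing $(a,b)$, and fix a small closed interval around
$b$. Given a small $\eta>0$, choose $a'<a$ so close to $a$ that
$a\otimes(y-\eta)\le a'\otimes y<a\otimes y$ on that interval. Then
\[
y-\eta\ \le\ a\Rightarrow(a'\otimes y)\ <\ y
\]
there. Iterating from $b$ and letting $\eta\to0$, we get three-generated
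subalgebras of unbounded size, a contradiction.

So one partial derivative vanishes on each open cell. The graph of $\otimes$ over
the cell therefore has a projection of dimension at most one to the $xz$-plane or
to the $yz$-plane. The rest of $\partial U$ lies over the non-open cells, whose
union has dimension at most one. A semialgebraic plane set of dimension at most
one is a finite union of points, axis-parallel segments and graphs of arcs. The
lemma follows.
\end{proof}

\begin{lemma}\label{lem:good}
Finitely many good walls cover $\partial U$.
\end{lemma}

\begin{proof}
By compactness we may work near one point of the cube. The three coordinate planes
through it are good walls, so we may work in one open octant at that point. We
describe the octant by the distances from its corner; being term-like always
refers to the original coordinates. Membership in $U$ is monotone in each
distance, and in the same direction for at least two of them. Call these two
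$s,t$, and call the third $w$.

For small $\varepsilon$, each wall from Lemma~\ref{lem:walls} that meets
$(0,\varepsilon]^3$ has there one of the forms $w=a(s)$, $w=b(t)$ or $t=k(s)$.
The functions $a,b,k$ are continuous, strictly increasing, and tend to $0$ at $0$.
Let $\Phi(s,t)$ be the free endpoint of the $w$-section, truncated to
$[0,\varepsilon]$. It is monotone in $s$ and $t$ in the same direction.

If $\Phi$ vanishes near the corner, or is bounded away from $0$ there, then
$\partial U$ misses a smaller box and we are done. This includes the case where
$\Phi$ is non-increasing. So assume that $\Phi$ is non-decreasing, is positive,
and tends to $0$ at the corner. For small $s,t$ the value $\Phi(s,t)$ is then
given by a term, and $(s,t,\Phi(s,t))$ lies on one of the walls.

Fix a small $s$. For all sufficiently small $t$, the walls $t=k(s)$ are avoided,
so $\Phi(s,t)$ is one fixed $a(s)$ or one fixed $b(t)$. By semialgebraicity, the
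same function $\alpha$ occurs for all small $s$, on a region $0<t<\theta(s)$ with
$\theta$ positive and continuous. We claim that $\alpha$ is a good arc near $0$.
\begin{itemize}
\item Let $\alpha=b(t)$. Fix a small $s_0$. Then $b=\Phi(s_0,\cdot)$ near $0$.
Since $b$ is strictly increasing, $t$ is the free endpoint of the $t$-section at
$s=s_0$, $w=b(t)$. So $b$ and $b^{-1}$ are term-like. By monotonicity,
$\Phi(s,t)\le b(t)$ near the corner.
\item Let $\alpha=a(s)$. Given finitely many small $s$, choose $t_0$ below all the
values $\theta(s)$. Then $a=\Phi(\cdot,t_0)$ around each of these $s$, and $s$ is
the free endpoint of the $s$-section at $t=t_0$, $w=a(s)$. So $a$ and $a^{-1}$ are
term-like. By monotonicity, $\Phi(s,t)\ge a(s)$ near the corner.
\end{itemize}
Exchanging $s$ and $t$ gives a second good arc $\beta$. It bounds $\Phi$ from
above if it is a function of $s$, and from below if it is a function of $t$.

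If $\alpha$ and $\beta$ have the same variable, then $\Phi$ lies between them.
Applying (R) to $\alpha^{-1}\circ\beta$ gives $\Phi=\alpha$ near the corner.
Otherwise write them as $a(s)$ and $b(t)$. Then either
$\Phi\ge\max\{a(s),b(t)\}$ throughout a small box, or $\Phi\le\min\{a(s),b(t)\}$
throughout. Applying (R) to
\[
s\ \mapsto\ a^{-1}\bigl(\Phi(s,b^{-1}(a(s)))\bigr)
\]
shows that $\Phi(s,t)=a(s)$ whenever $a(s)=b(t)$ and $s$ is small. By
monotonicity, $\Phi$ equals the maximum in the first case and the minimum in the
second.

In all cases $\Phi$ is continuous near the corner. So $\partial U$ is its graph
there, and this graph is covered by the good walls of $\alpha$ and $\beta$.
\end{proof}

\begin{lemma}\label{lem:orderlike}
The algebra $\LL$ is order-like.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the arcs of the walls in Lemma~\ref{lem:good}, their
inverses, and the negations restricted to $(0,1)$. Take $0$, $1$, the constants of
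those walls and the endpoints of the domains of the arcs in $\Gamma$. Let $P$ be
the closure of these points under $\Gamma$. It is finite by (F). Each
$g\in\Gamma$ maps every component of $[0,1]\setminus P$ that meets its domain onto
a component.

The compositions of members of $\Gamma$ that map a component $I$ onto itself form
a group with finite orbits. An increasing member must be the identity. So there is
at most one other member, and it is decreasing with one fixed point. Add all these
fixed points to $P$ and close under $\Gamma$ again. Now only the identity maps a
component onto itself. Hence the compositions give at most one map from any
component onto any other.

Let $S$ be the set of components. In each class of components connected by these
maps, choose a homeomorphism from $(0,1)$ onto one of them and transport it to the
others. This identifies $[0,1]$ with $P\cup(S\times(0,1))$. Each $\hat\gamma$ is
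then an increasing homeomorphism of $[0,1]$ that fixes $P$ and commutes with
$\Gamma$. So it preserves the lattice operations and the negations. Acting on each
coordinate, it also preserves the union $W$ of our good walls.

For $0\le\lambda\le1$ put $\gamma_\lambda=(1-\lambda)\,\mathrm{id}+\lambda\gamma$.
The maps $\hat\gamma_\lambda$ move a point outside $W$ along a path that avoids
$W$, and hence avoids $\partial U$. Therefore $\hat\gamma$ preserves
$U\setminus W$.

The set $U$ is closed, by left-continuity and monotonicity. It is also the closure
of its interior. Indeed, if $(x,y,z)\in U$ with $x,y>0$ and $z<1$, then $U$
contains the box $[0,x]\times[0,y]\times[z,1]$. All other points of $U$ lie in the
set $\min\{x,y\}\le z$, which is contained in $U$ and is the closure of its own
interior. As $W$ is nowhere dense, $U$ is the closure of $U\setminus W$. So
$\hat\gamma$ preserves $U$, and with it $\otimes$ and $\Rightarrow$.
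\end{proof}

\begin{theorem}\label{thm:sa}
Let $\LL$ be the chain of a semialgebraic left-continuous $t$-norm, with finitely
many (possibly no) semialgebraic involutive negations. Subsumption in
$\{\LL\}$-\alc\ for witnessed models is \ExpTime-complete if $\LL$ is locally
tabular, and undecidable otherwise.
\end{theorem}

\begin{proof}
The first case follows from Lemmas~\ref{lem:orderlike} and~\ref{lem:exp}, and the
second from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
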